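# ONE INEQUALITY, USED TWICE: A SHORT PROOF FOR ZEROTH-ORDER SGD WITH MOMENTUM RESETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order SGD with momentum and periodic resetting (ZO-SGDM-PR) was recently shown to find $(\delta,\epsilon)$-stationary points of Lipschitz objectives with $\mathcal O(d\delta^{-1}\epsilon^{-3})$ function evaluations. We give a shorter proof of the stationarity theorem behind this rate, keeping its constants and its whole parameter range. The noise accumulated in the momentum is itself a momentum sequence, for the objective that is identically zero. A single one-step inequality therefore controls both the algorithm and its noise, and Cauchy–Schwarz finishes the proof. The argument does not use the averaging of iterates. With one extra term, it also gives the same complexity for ZO-SGDM with neither resetting nor averaging, a case that had been left open.

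## 1 INTRODUCTION

This note concerns the problem

$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)], \tag{1}$$

where the loss is Lipschitz in $w$ and only its values can be observed. Neither convexity nor smoothness is assumed. Zeroth-order SGD with momentum (ZO-SGDM) starts from $w_0$ and $m_0=0$ and iterates

$$w_k=w_{k-1}-\eta m_{k-1},\qquad v_k=w_k+\gamma(w_k-w_{k-1}),\qquad m_k=(1-\beta)m_{k-1}+\beta g_k, \tag{2}$$

with $\eta>0$, $\beta\in(0,1]$ and $\gamma\in[0,1]$. The vector $g_k=\hat g_\nu(v_k;z_k,u_k)$ is the two-point estimate with radius $\nu>0$:

$$\hat g_\nu(v;z,u):=\frac{d}{2\nu}\big(\ell(v+\nu u;z)-\ell(v-\nu u;z)\big)u. \tag{3}$$

Anonymous (2026) studies ZO-SGDM-PR, which resets the momentum every $K$ steps and returns the average of a random epoch. Theorem 1 of that paper bounds the regularized stationarity of the output and leads to the complexity $\mathcal O(d\delta^{-1}\epsilon^{-3})$. Its proof combines a momentum-energy inequality with three auxiliary lemmas and a separate martingale computation. This suggests a question:

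> How much of that analysis can the energy inequality do by itself?

**Contributions.** We show that it does all of the probabilistic work. Applied to the smoothed objective, the inequality bounds the momentum. Applied to the zero function, it bounds the noise. What remains is a pathwise use of the triangle and Cauchy–Schwarz inequalities. Sections A.1 and A.2 contain the entire proof, and its only outside inputs are the standard properties of the estimator (3).

The energy inequality and the exponentially weighted gradient average are shared with the original proof. Table 1 shows what changes.

Table 1: The two proofs of Theorem 1. Numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This note |
|---|---|---|
| Extrapolated query point | Gradient splitting, weak convexity, hypomonotonicity (Lemma 7) | One chord of a convex function |
| Noise in the momentum | Reverse Young inequality and martingale orthogonality (Eq. 9) | The same one-step inequality, with objective $0$ |
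| Distance to the query points | Averaging lemma (Lemma 8) | Length of the path |
| Assembly | Two lower bounds, monotonicity in $\mu$ (Lemma 6), Young's inequality | Cauchy–Schwarz |

The resulting statement is slightly more general: it covers every $\mu>0$ and every point in the convex hull of an epoch. In particular it covers the iterates themselves, which lets us treat unmodified ZO-SGDM in Section 4.2.

## 2 RELATED WORK

**Linear dependence on the dimension** Zhang et al. (2020) began the finite-time study of Goldstein stationarity. With function values only, Lin et al. (2022) obtained the rate $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$. Kornowski & Shamir (2024) reached $\mathcal O(d\delta^{-1}\epsilon^{-3})$ through the online-to-nonconvex conversion of Cutkosky et al. (2023). Their method projects its steps and queries random intermediate points, so their analysis does not cover (2). Ji & Yuan (2026) derandomized the conversion for weakly convex objectives and studied a periodically restarted first-order scheme.

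**Origins of the ingredients** A descent inequality coupling the objective with the squared momentum under weak convexity appears in Mai & Johansson (2020, Lemma 3.1). The form used here is, for the smoothed objective, inequality (6) of Anonymous (2026); we derive it afresh. Reading the momentum as an approximate Goldstein subgradient goes back to Zhang et al. (2020). Zhang & Cutkosky (2024) use exponential gradient weights and control the spread of the iterates through step lengths. Splitting the momentum into a gradient part and a noise part is also standard; see Cutkosky & Mehta (2020) and Hu & Simchi-Levi (2026, Lemma C.4). Our contribution is to obtain the theorem from fewer separate estimates.

**Notation** Norms are Euclidean, $\mathbb B_\delta(x)$ is the closed ball, and $\partial$ is the Clarke subdifferential. For a set $V$, put $\partial_V\varphi:=\operatorname{conv}\bigcup_{v\in V}\partial\varphi(v)$. We write

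$$q:=1-\beta,\qquad a:=1-q^K=\beta\sum_{k=1}^K q^{K-k}.$$

## 3 PRELIMINARIES

**Definition 1** (Goldstein, 1977). *A point $x$ is $(\delta,\epsilon)$-stationary for a Lipschitz function $\varphi$ if $\operatorname{dist}(0,\partial_{\mathbb B_\delta(x)}\varphi)\le\epsilon$.*

**Definition 2** (Anonymous, 2026, after Ji & Yuan, 2026). *For $\mu>0$, the regularized stationarity measure is*

$$\|\partial\varphi(x)\|_{+\mu}:=\inf_{\emptyset\ne V\subseteq\mathbb R^d}\Big\{\operatorname{dist}(0,\partial_V\varphi)+\mu\sup_{v\in V}\|v-x\|\Big\}.$$

This is a $\mu$-Lipschitz function of $x$, so it is measurable.

**Assumption 1.** *Each $\ell(\cdot;z)$ is $G$-Lipschitz, and $f^*:=\inf f>-\infty$.*

**Assumption 2.** *Each step draws $z_k\sim\mathcal D$ and $u_k\sim\mathrm{Unif}(\mathbb S^{d-1})$ independently of each other and of the past.*

**Randomized smoothing** Let $f_\nu(w):=\mathbb E f(w+\nu U)$, with $U$ uniform on the unit ball. We use the following standard facts.

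**Lemma 1** (Yousefian et al., 2012; Shamir, 2017; see also Lin et al., 2022). *Under Assumption 1, $f_\nu$ is $G$-Lipschitz, $|f_\nu-f|\le\nu G$, and $\nabla f_\nu$ exists and is $\mathcal O(\sqrt dG/\nu)$-Lipschitz. There is a numerical constant $c$ such that, for every $v$ and for $(z,u)$ drawn as in Assumption 2,*

$$\mathbb E\,\hat g_\nu(v;z,u)=\nabla f_\nu(v),\qquad \mathbb E\|\hat g_\nu(v;z,u)\|^2\le\sigma^2:=cdG^2 .$$

Let $\rho>0$ be any number for which $f_\nu$ is $\rho$-weakly convex, meaning that $f_\nu+\frac\rho2\|\cdot\|^2$ is convex. By Lemma 1, one may take $\rho=\mathcal O(\sqrt dG/\nu)$. Since $f_\nu\ge f^*$, we also have

$$f_\nu(w_0)-\inf f_\nu\le\Delta:=f(w_0)-f^*+\nu G.$$

**Returning to the original objective** The next fact is needed for the complexity statements only, and not for Theorem 1.

**Lemma 2** (Kornowski & Shamir, 2024, Lemma 4). *Every $(r,\epsilon)$-stationary point of $f_\nu$ is $(r+\nu,\epsilon)$-stationary for $f$.*

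## 4 MAIN RESULTS

We first state the one-step inequality and derive the theorem from it. We then remove the resetting.

### 4.1 STATIONARITY OF ZO-SGDM-PR

**Algorithm 1** (ZO-SGDM-PR; Anonymous, 2026). Set $w_K^{(0)}=w_0$. For $j=1,\dots,J$:

1. Set $w_0^{(j)}=w_K^{(j-1)}$ and $m_0^{(j)}=0$.
2. Run (2) for $k=1,\dots,K$.
3. Form $\bar w^{(j)}=\frac1K\sum_{k=1}^Kw_k^{(j)}$.

Return $\bar w=\bar w^{(j)}$ for a uniformly random $j$.

We state the one-step inequality for an arbitrary objective $\varphi$, because it will be used with two of them.

**Lemma 3.** *Let $\varphi$ be differentiable and $\rho$-weakly convex, $\eta\le\frac1{3\rho}$ and $\gamma\in[0,1]$. Fix $w,m\in\mathbb R^d$, and put $w^+=w-\eta m$ and $v=w^+-\gamma\eta m$. If a random vector $g$ satisfies $\mathbb Eg=\nabla\varphi(v)$ and $\mathbb E\|g\|^2\le\sigma^2$, then*

$$\mathbb E\|qm+\beta g\|^2\le q\|m\|^2+\frac{2\beta q}{\eta}\big(\varphi(w)-\varphi(w^+)\big)+\beta^2\sigma^2 .$$

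*Proof sketch.* The points $v,w^+,w$ lie on a line in this order. Up to a quadratic correction, the slope of $\varphi$ at $v$ is at most that of the chord from $w^+$ to $w$. This bounds the cross term of the square. See Section A.1. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\eta\le\frac1{3\rho}$ and $\gamma\in[0,1]$. In Algorithm 1, let $x^{(j)}$ be any random point of $\operatorname{conv}\{w_0^{(j)},\dots,w_K^{(j)}\}$. For every $\mu>0$,*

$$\mathbb E\Bigg[\frac1J\sum_{j=1}^J\|\partial f_\nu(x^{(j)})\|_{+\mu}^2\Bigg]\le C_\mu\left(\frac{2\beta q\Delta}{\eta J}+\beta\sigma^2(\beta K+a)\right),\qquad C_\mu:=\frac2{a^2}+\frac{2\mu^2\eta^2(K+1)}{\beta}. \tag{4}$$

*In particular, if $\mu\le\frac{1}{\eta(1-(1-\beta)^K)}\sqrt{\frac{\beta}{K+1}}$, then*

$$\mathbb E\Bigg[\frac1J\sum_{j=1}^J\|\partial f_\nu(\bar w^{(j)})\|_{+\mu}^2\Bigg]\le\frac{8\beta(1-\beta)\Delta}{\eta(1-(1-\beta)^K)^2J}+\frac{4c\beta dG^2(\beta K+1)}{(1-(1-\beta)^K)^2}. \tag{5}$$

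*Proof sketch.* Let $e_k$ be the momentum sequence driven by the errors $g_k-\nabla f_\nu(v_k)$. On every sample path, the squared measure is at most $C_\mu$ times

$$\Big(\|m_K\|^2+\beta\sum_{k<K}\|m_k\|^2\Big)+\|e_K\|^2.$$

Lemma 3 bounds the bracket when $\varphi=f_\nu$, and the last term when $\varphi=0$. See Section A.2. □

**Remark** Inequality (5) is exactly Theorem 1 of Anonymous (2026). Its threshold on $\mu$ is the value at which the two terms of $C_\mu$ coincide.

The oracle complexity follows by choosing parameters.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\delta>0$, $0<\epsilon\le G$ and $\frac{\delta\epsilon}{2\sqrt dG}\le\nu\le\frac\delta2$. Take $\rho=\mathcal O(\sqrt dG/\nu)$ and*

$$\mu=\frac{2\epsilon}\delta,\quad K=\left\lceil\max\Big\{\frac{160\sigma^2}{\epsilon^2},\frac{3\rho}\mu\Big\}\right\rceil,\quad J=\left\lceil\frac{160\mu\Delta}{\epsilon^2}\right\rceil,\quad\beta=\frac1{K+1},\quad\eta=\frac\beta\mu .$$

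*Then $\mathbb E\|\partial f_\nu(\bar w)\|_{+\mu}^2\le\epsilon^2/4$, and $\bar w$ is $(\delta,\epsilon)$-stationary for $f$ with probability at least $3/4$. The number of function evaluations is*

$$\mathcal O\left(\frac{dG^2\Delta}{\delta\epsilon^3}+\frac{dG^2}{\epsilon^2}\right). \tag{6}$$

*Proof.* See Section A.3. □

### 4.2 COUNTERPART WITHOUT RESETTING

If a block of $K$ steps starts from nonzero momentum, the pathwise bound gains one term. The epochs can then be replaced by sliding windows that exist only in the analysis.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $\eta\le\frac1{3\rho}$ and $\gamma\in[0,1]$. Run (2) for $T\ge1/\beta$ steps without resetting, and draw $\tau$ independently and uniformly from $\{0,\dots,T-1\}$. For $0<\mu\le\beta/\eta$,*

$$\mathbb E\|\partial f_\nu(w_\tau)\|_{+\mu}^2\le126\left(\frac{\Delta}{\eta T}+\beta\sigma^2\right).$$

*For $\delta,\epsilon,\nu$ as in Corollary 1 and suitable $\beta,\eta,T$, the point $w_\tau$ is $(\delta,\epsilon)$-stationary for $f$ with probability at least $3/4$, at the cost (6).*

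*Proof.* See Section A.4. □

**Remark** The case $\gamma=0$ is ordinary ZO-SGDM with a random iterate as output. Anonymous (2026, Section 5) lists linear dimension dependence for this method as future work.

## 5 CONCLUSION

The stationarity theorem for ZO-SGDM-PR follows from one inequality for a single momentum step, applied to the smoothed objective and to the zero function. The same argument shows that resetting and averaging are unnecessary for the rate $\mathcal O(d\delta^{-1}\epsilon^{-3})$. It relies on small $\beta$, and so gives no such rate for ZO-SGD without momentum.

## A CONVERGENCE ANALYSIS

All expectations below are finite, because each $g_k$ is square integrable and $f_\nu$ is Lipschitz.

### A.1 Proof for Lemma 3

The function $\psi(t):=\varphi(v+t\eta m)+\frac\rho2t^2\eta^2\|m\|^2$ is convex, so $\psi'(0)\le\psi(\gamma+1)-\psi(\gamma)$. Since $(2\gamma+1)\rho\eta\le1$, this gives

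$$\eta\langle\nabla\varphi(v),m\rangle\le\varphi(w)-\varphi(w^+)+\tfrac\eta2\|m\|^2 .$$

Insert this into $\mathbb E\|qm+\beta g\|^2\le q^2\|m\|^2+2\beta q\langle\nabla\varphi(v),m\rangle+\beta^2\sigma^2$ and use $q^2+\beta q=q$. □

### A.2 Proof for Theorem 1

Fix an epoch and drop its index. Put

$$Q:=\sum_{k=0}^{K-1}\|m_k\|^2,\qquad e_0:=0,\qquad e_k:=qe_{k-1}+\beta\big(g_k-\nabla f_\nu(v_k)\big).$$

**Along each path.** Since $m_0=0$, we have $m_K-e_K=\beta\sum_{k=1}^Kq^{K-k}\nabla f_\nu(v_k)$. Hence $(m_K-e_K)/a\in\partial_Vf_\nu$ for $V=\{v_1,\dots,v_K\}$.

The path $w_0,\dots,w_K$ has length $\eta\sum_{k<K}\|m_k\|\le\eta\sqrt{KQ}$. The point $x$ lies in its convex hull, and $\|v_k-w_k\|\le\eta\sqrt Q$. Thus

$$\|v_k-x\|\le\eta(\sqrt K+1)\sqrt Q\le\eta\sqrt{2(K+1)Q}.$$

Definition 2 and Cauchy–Schwarz now give

$$\|\partial f_\nu(x)\|_{+\mu}^2\le\left(\frac{\|m_K\|}a+\frac{\|e_K\|}a+\mu\eta\sqrt{2(K+1)Q}\right)^2\le C_\mu\big(\|m_K\|^2+\beta Q+\|e_K\|^2\big). \tag{7}$$

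**In expectation.** Apply Lemma 3 at step $k$, conditionally on the past, with $\varphi=f_\nu$, $w=w_{k-1}$, $m=m_{k-1}$ and $g=g_k$. Summing over $k$ yields

$$\mathbb E\big[\|m_K\|^2+\beta Q\big]\le\frac{2\beta q}\eta\,\mathbb E\big[f_\nu(w_0)-f_\nu(w_K)\big]+\beta^2\sigma^2K. \tag{8}$$

Apply it again with $\varphi=0$, $m=e_{k-1}$ and $g=g_k-\nabla f_\nu(v_k)$, which has conditional mean zero and second moment at most $\sigma^2$. This yields $\mathbb E\|e_k\|^2\le q\,\mathbb E\|e_{k-1}\|^2+\beta^2\sigma^2$, and therefore

$$\mathbb E\|e_K\|^2\le a\beta\sigma^2. \tag{9}$$

Take expectations in (7), insert (8) and (9), and average over the epochs. Each epoch starts where the previous one ends, so the decreases of $f_\nu$ sum to at most $\Delta$. This proves (4).

Under the stated restriction on $\mu$ we have $C_\mu\le4/a^2$. Taking $x^{(j)}=\bar w^{(j)}$ and using $a\le1$ gives (5). □

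### A.3 Proof for Corollary 1

The parameters satisfy $\eta=\frac1{(K+1)\mu}\le\frac1{3\rho}$ and $a=1-(1+1/K)^{-K}\ge\frac12$. Hence $C_\mu\le8+2=10$, and (4) gives

$$\mathbb E\|\partial f_\nu(\bar w)\|_{+\mu}^2\le20\left(\frac{\mu\Delta}J+\frac{\sigma^2}{K+1}\right)\le\frac{\epsilon^2}4 .$$

By Markov's inequality, $\|\partial f_\nu(\bar w)\|_{+\mu}<\epsilon$ with probability at least $3/4$. On that event, some set $V$ within distance $\epsilon/\mu=\delta/2$ of $\bar w$ has $\operatorname{dist}(0,\partial_Vf_\nu)<\epsilon$. Since $\nu\le\delta/2$, Lemma 2 shows that $\bar w$ is $(\delta,\epsilon)$-stationary for $f$.

The lower bound on $\nu$ gives $\rho/\mu=\mathcal O(dG^2/\epsilon^2)$. Thus $K=\mathcal O(dG^2/\epsilon^2)$ and $J=\mathcal O(1+\Delta/(\delta\epsilon))$, and the $2JK$ evaluations satisfy (6). □

### A.4 Proof for Proposition 1

Put $K=\lceil1/\beta\rceil\le T$. Then $a\ge1-\exp(-1)$, $\beta K\le2$ and $\beta(K+1)\le3$. For the analysis only, continue the recursion to time $2T$.

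For $0\le t<T$, consider the steps $t+1,\dots,t+K$. Let $e^{[t]}$ be the final value of the noise sequence of Section A.2, started from zero at time $t$. It satisfies (9), and

$$m_{t+K}-q^Km_t-e^{[t]}=\beta\sum_{k=1}^Kq^{K-k}\nabla f_\nu(v_{t+k}).$$

The derivation of (7) applies with $x=w_t$ and the extra term $\|m_t\|/a$. Since $3/a^2+2\mu^2\eta^2(K+1)/\beta\le8+6$, it gives

$$\|\partial f_\nu(w_t)\|_{+\mu}^2\le14\Big(\|m_{t+K}\|^2+\|m_t\|^2+\beta\sum_{s=t}^{t+K-1}\|m_s\|^2+\|e^{[t]}\|^2\Big).$$

When the brackets are summed over $t<T$, only indices $s<2T$ occur, and each $\|m_s\|^2$ has total weight at most $2+\beta K\le4$. Inequality (8), for a single epoch of length $2T$, gives $\sum_{s<2T}\mathbb E\|m_s\|^2\le2\Delta/\eta+2T\beta\sigma^2$. Therefore

$$\mathbb E\|\partial f_\nu(w_\tau)\|_{+\mu}^2\le14\left(\frac{8\Delta}{\eta T}+9\beta\sigma^2\right)\le126\left(\frac\Delta{\eta T}+\beta\sigma^2\right).$$

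For the last claim, take $\rho$ and $\mu$ as in Corollary 1 and set

$$\beta=\min\Big\{1,\frac{\epsilon^2}{1008\sigma^2},\frac\mu{3\rho}\Big\},\qquad\eta=\frac\beta\mu,\qquad T=\left\lceil\frac1\beta\max\Big\{1,\frac{1008\mu\Delta}{\epsilon^2}\Big\}\right\rceil .$$

The hypotheses hold and the bound is at most $\epsilon^2/4$, so stationarity follows as in Section A.3. Finally, $1/\beta=\mathcal O(dG^2/\epsilon^2)$, so the $2T$ evaluations satisfy (6). □
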